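# The *w*-value: A Constant-Sum Proof of Market Implementation and γ-Core Stability

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Fan and Wang's theorem that the *w*-value of a pollution-control game is implemented by a market and belongs to the γ-core. Revenues are increasing and strictly concave with an Inada condition, damages are increasing and strictly convex, and a deviating coalition plays a Nash equilibrium against singletons. The tangent planes of the welfare functions at the Pareto optimum form a constant-sum game that bounds the original game from above. Outsiders cannot lose from a deviation in that game, so the deviators cannot gain. The same observation shows that every pure subgame-perfect equilibrium of an explicit withdrawal procedure pays the *w*-value. The *w*-value exists, and is then unique, exactly when each agent's marginal revenue eventually falls below its marginal damage. An example shows that the core can be empty if the deviating coalition moves first.

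**Keywords:** *w*-value; Pollution-control game; γ-core; Constant-sum game; Market equilibrium

## 1. Introduction

A polluter keeps the revenue from its emissions and shares the damage with everyone else. Efficient control therefore needs an agreement, and the agreement needs a division of welfare that no group would abandon. The γ-core of Chander and Tulkens (1997) expresses this requirement when a departing coalition expects the remaining agents to act individually.

Two routes to the γ-core have been followed. The first proves that the game is balanced, which shows that the core is non-empty without exhibiting an element (Helm, 2001; Stamatopoulos, 2018). The second tests an explicit allocation. Chander and Tulkens (1997) did this for a cost-sharing rule, under linear damages or an additional restriction on marginal damages. Fan and Wang (2025) do it without such restrictions for the *w*-value, the outcome of a permit market whose endowments are the non-cooperative emissions.

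Fan and Wang's argument is the only earlier proof of their theorem that I know. It represents a coalition as a single agent, compares the emissions of members and of outsiders across equilibria, bounds the coalition's welfare by tangent lines, and rearranges the bound into two terms whose signs are checked separately. One step asserts that every member reduces its emissions. That assertion is false (Section 6.1), although it can be repaired by summing over members.

This paper removes the analysis of the members' emissions, the aggregation of the coalition and the rearrangement. The whole proof of core membership consists of the two relations in (7) and the two paragraphs following Proposition 2. The same relations replace the separate computations for market implementation, fiscal balance and the unravelling of coalitions.

The ingredients have precedents. Chander and Tulkens (1997) introduced the comparison of equilibria used here. They also used the device of passing from a deviation to an auxiliary efficient allocation and examining the outsiders' share. The tangent bounds appear in Fan and Wang's Appendix H, and supporting core allocations by personalized prices goes back to Foley (1970). The simplification comes from taking the tangent planes themselves as the auxiliary allocation. This allocation is automatically at least as good for every agent as the deviation, so only the outsiders need to be examined.

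Section 2 sets out the model. Sections 3 and 4 treat Fan and Wang's two sub-games, the choice of prices and the choice of permits. Section 5 discusses the scope of the proof, Section 6 gives examples, and Section 7 concludes.

## 2. Public externality game model

### 2.1. Basic setting and notation

The set of agents is $N=\{1,\dots,I\}$, with $I\ge2$. Agent $i$ emits $s_i>0$, and the pollution stock is $S=S_0+\sum_i s_i$. The stocks associated with vectors $s^*$, $\tilde s$ and $\bar s$ are likewise written $S^*$, $\tilde S$ and $\bar S$. Welfare is transferable and is given by

$$w_i(s)=u_i(s_i)-d_i(S).$$

**Assumption 1.** Every coalition maximizes the sum of its members' welfare, taking all other emissions as given.

**Assumption 2.** The functions $u_i$ on $(0,\infty)$ and $d_i$ on $(S_0,\infty)$ are continuously differentiable. Marginal revenue $u_i'$ is positive and strictly decreasing, with $u_i'(0^+)=\infty$. Marginal damage $d_i'$ is positive and strictly increasing.

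Since $u_i'(0^+)=\infty$, zero emissions would never be a best reply, so nothing is lost by excluding them.

### 2.2. Basic model

#### 2.2.1. Single agents

A market specifies permits $\bar s_i$, a permit price $t$, personal rates $T_i$ and lump-sum taxes $\bar t_i$. Agent $i$ chooses $s_i$ to maximize

$$\pi_i(s)=w_i(s)+t(\bar s_i-s_i)+T_i(S-\bar S)-\bar t_i. \tag{1}$$

A *market equilibrium* is a Nash equilibrium for these payoffs. *Fiscal balance* means that the transfers $\pi_i-w_i$ sum to zero.

#### 2.2.2. Coalitions

A coalition structure is a partition $P$ of $N$. Let $P(i)$ be the coalition containing $i$. Each coalition's objective is concave and differentiable, so $s$ is an equilibrium under $P$ if and only if

$$u_i'(s_i)=\sum_{k\in P(i)}d_k'(S)\qquad\text{for all } i. \tag{2}$$

The equilibrium is *fully non-cooperative* when $P$ consists of singletons.

**Lemma 1.** A fully non-cooperative equilibrium exists if and only if

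$$\lim_{x\to\infty}u_i'(x)<\lim_{x\to\infty}d_i'(x)\qquad\text{for all } i. \tag{3}$$

Under (3), the system $u_i'(s_i)=m_i(S)$, $i\in N$, has exactly one solution for any continuous nondecreasing functions $m_i\ge d_i'$. In particular, every structure $P$ has a unique equilibrium $s^P$.

**Proof.** See Appendix A. □

Fan and Wang take the existence of equilibria as given. It does not follow from Assumption 2: with $S_0=0$, the functions $u_i(x)=x+\sqrt x$ and $d_i(S)=S-\frac12\log(1+S)$ violate (3). Condition (3) is assumed from now on, since the *w*-value is undefined without it.

Write $\tilde s$ for the fully non-cooperative equilibrium and $s^*$ for the equilibrium under $\{N\}$. Thus $s^*$ is the Pareto optimum. Put

$$W^*=\sum_i w_i(s^*),\qquad T_i^*=d_i'(S^*),\qquad t^*=\sum_iT_i^*. \tag{4}$$

By (2), $u_i'(s_i^*)=t^*$ for every $i$.

**Definition 1 (γ-deviation value).** For a non-empty $C\subseteq N$, let $P$ consist of $C$ and the singletons outside $C$. Then $v_\gamma(C)=\sum_{i\in C}w_i(s^P)$.

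This is the definition of Chander and Tulkens (1997). Fan and Wang state it in their Sections 3 and 5 and rely on it in their proof. They also display a formula in which $C$ moves first, and call the two equivalent. Section 6.2 shows that the theorem is false for that formula.

**Definition 2 (γ-core).** A vector $(W_i)_{i\in N}$ is in the γ-core if $\sum_iW_i=W^*$ and $\sum_{i\in C}W_i\ge v_\gamma(C)$ for all non-empty $C\subseteq N$.

**Definition 3 (*w*-value; Fan and Wang, 2025).** The *w*-value of agent $i$ is

$$W_i^w=w_i(s^*)+t^*(\tilde s_i-s_i^*)-T_i^*(\tilde S-S^*). \tag{5}$$

By Lemma 1, it exists and is unique.

## 3. Analysis of the equilibrium of Sub-game 1

Sub-game 1 determines prices. *Price Constraint I* is the choice $t=t^*$, $T_i=T_i^*$, $\bar t_i=0$. These prices give the slopes of the tangent plane of $w_i$ at $s^*$:

$$L_i(s)=w_i(s^*)+t^*(s_i-s_i^*)-T_i^*(S-S^*). \tag{6}$$

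For every emission profile $s$,

$$w_i(s)\le L_i(s)\qquad\text{and}\qquad\sum_iL_i(s)=W^*. \tag{7}$$

The inequality holds because $w_i$ is concave. The identity holds, for any real vector $s$, because $\sum_i(s_i-s_i^*)=S-S^*$ and $\sum_iT_i^*=t^*$.

**Proposition 1.** Under Price Constraint I and any permits $\bar s$, the unique market equilibrium is $s^*$, fiscal balance holds, and agent $i$ receives $L_i(\bar s)$. In particular, the permits $\bar s=\tilde s$ implement the *w*-value.

**Proof.** The transfer in (1) is $L_i(\bar s)-L_i(s)$. By (7), the transfers sum to zero, and $\pi_i(s)\le L_i(\bar s)$ with equality at $s^*$. Hence $s^*$ is an equilibrium with the stated payoffs. Every equilibrium solves $u_i'(s_i)=d_i'(S)+t^*-T_i^*$, so Lemma 1 gives uniqueness. Finally, $L_i(\tilde s)=W_i^w$ by (5). □

Conversely, Pareto optimality, market equilibrium and fiscal balance determine the prices.

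**Lemma 2.** The optimum $s^*$ is a market equilibrium if and only if $t-T_i=t^*-T_i^*$ for all $i$. If, in addition, $\bar s=\tilde s$, all $\bar t_i=0$, and fiscal balance holds at $s^*$, then the prices are those of Price Constraint I.

**Proof.** See Appendix B. □

## 4. Analysis of the equilibrium of Sub-game 2

### 4.1. Initial permit allocation and the γ-core

Sub-game 2 determines permits. By Proposition 1, using the equilibrium emissions under $P$ as permits gives the distribution $L(s^P)=(L_i(s^P))_{i\in N}$. For $P\ne\{N\}$, Fan and Wang call this a *Category I* distribution. The *w*-value is $L(\tilde s)$.

**Proposition 2 (main theorem).** Under Assumptions 1 and 2, whenever the *w*-value is defined:

(i) $L_j(s^P)\ge W_j^w$ for every structure $P$ and every agent $j$ who is a singleton in $P$;

(ii) the *w*-value belongs to the γ-core.

**Proof.** (i) Write $s=s^P$. If $s_i>\tilde s_i$ for some $i$, then (2) gives

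$$d_i'(S)\le u_i'(s_i)<u_i'(\tilde s_i)=d_i'(\tilde S), \tag{8}$$

so $S<\tilde S$. If there is no such $i$, summing gives $S\le\tilde S$. Thus $S\le\tilde S$ in both cases. Since $j$ is a singleton in both equilibria, (8) also applies to $j$ with the profiles exchanged: $\tilde s_j>s_j$ would give $\tilde S<S$. Hence $s_j\ge\tilde s_j$, and (6) yields $L_j(s)\ge L_j(\tilde s)$.

(ii) By (7), $\sum_iW_i^w=W^*$. Let $s$ be the equilibrium in which $C$ faces singletons. By (7) and part (i),

$$v_\gamma(C)\;\le\;\sum_{i\in C}L_i(s)\;=\;W^*-\sum_{j\notin C}L_j(s)\;\le\;W^*-\sum_{j\notin C}W_j^w\;=\;\sum_{i\in C}W_i^w.\qquad\square$$

### 4.2. Characterization of the equilibrium of Sub-game 2

Fan and Wang also argue that agents abandon every other distribution by withdrawing from coalitions, foreseeing that the resulting emissions will become the permits (their Proposition 2 and Lemma 10). They give no formal rules for this negotiation. The following procedure is my formalization of their description. For the related idea that farsighted coalitions break into singletons, see Chander (2007).

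A *state* is a structure $P$ together with a proposed distribution $x$. Either $x=L(s^P)$, or $P=\{N\}$ and $x$ is any division of $W^*$. In each round, the agents who are not singletons are asked in a fixed order whether to withdraw. The first to do so becomes a singleton, which produces a structure $P'$, and a new round starts from $(P',L(s^{P'}))$. If nobody withdraws, $x$ is paid. This is a finite game of perfect information, so it has a pure subgame-perfect equilibrium.

**Proposition 3.** From any state, every pure subgame-perfect equilibrium of the withdrawal procedure pays the *w*-value.

**Proof.** Use induction on the number of agents who are not singletons. If there are none, $x=L(\tilde s)=W^w$. Otherwise, any withdrawal leads to $W^w$ by induction. If nobody withdraws in equilibrium, each agent who was asked must therefore have $x_i\ge W_i^w$. The singletons satisfy the same inequality by Proposition 2(i). Both vectors sum to $W^*$, so $x=W^w$. □

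## 5. Discussion

*Other deviations.* The proof of Proposition 2 does not require $C$ to stay together. Its members obtain at most $\sum_{i\in C}W_i^w$ however they partition themselves, provided the outsiders are singletons. The same bound holds if $C$ commits to its emissions first and the outsiders' equilibrium response leaves $S\le\tilde S$. In that case $u_j'(s_j)=d_j'(S)\le u_j'(\tilde s_j)$ for each outsider, so again $s_j\ge\tilde s_j$ and $L_j(s)\ge W_j^w$.

*Corner solutions and linear damages.* Let each $s_i$ range over an interval. Suppose only that the functions are differentiable, $u_i'$ is strictly decreasing, and $d_i'$ is nonnegative and nondecreasing. Proposition 2 remains true whenever the optimum and the equilibria in question exist. Optimality gives $(u_i'(s_i^*)-t^*)(s_i-s_i^*)\le0$ for every feasible $s_i$, so the functions (6) still satisfy (7). If $s_i>\tilde s_i$, then $s_i$ can be lowered and $\tilde s_i$ can be raised. The one-sided first-order conditions then give (8) with its last equality replaced by $\le$, which suffices.

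*Positive externalities.* Fan and Wang also consider welfare $r_i(G)-f_i(g_i)$, where $G$ is a public good formed by adding the contributions $g_i$. Here $r_i$ is increasing and strictly concave, and $f_i$ is increasing and strictly convex. Put $s_i=-g_i$, $S=-G$, $u_i(x)=-f_i(-x)$ and $d_i(S)=-r_i(-S)$. The preceding paragraph then gives γ-core membership, under the same existence proviso.

## 6. Illustrative examples

### 6.1. A coalition member may emit more

Take Fan and Wang's four-agent example and $C=\{1,4\}$. By rows 1 and 10 of their Table 6, the formation of $C$ changes emissions from

$$\tilde s\approx(1.182,\,0.033,\,0.042,\,0.123)\quad\text{to}\quad s\approx(0.511,\,0.078,\,0.080,\,0.227).$$

Member 4 emits more, contrary to their Lemma 8. The proof above is unaffected. The outsiders' tangent payoffs rise by about $1.15$ and $1.54$, and the coalition's *w*-value is about $26.33$. The resulting upper bound on $v_\gamma(C)$ is about $23.64$, and the actual value is about $22.67$.

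### 6.2. Moving first can empty the core

Let $I=2$, $S_0=0$, $u_i(x)=\sqrt x$ and $d_i(S)=S^3/3$. Assumption 2 and condition (3) hold. Equation (2) gives $s_i^*=2^{-8/5}$, so

$$W^*=\tfrac53\,2^{-4/5}<1.$$

Suppose one agent commits to emitting $3/4$. The other's best reply solves $1/(2\sqrt x)=(3/4+x)^2$, so it is $x=1/4$. The first agent then earns $\sqrt3/2-1/3>1/2$.

Each agent can thus secure more than half of $W^*$ as a first mover, and no allocation satisfies both. The first-mover formula therefore cannot replace Definition 1. Marini (2013) found that such sequential cores can also be empty in a Cobb–Douglas economy.

## 7. Conclusion

The *w*-value is the payoff of a constant-sum tangent game, evaluated at the non-cooperative emissions. That game bounds actual welfare from above, and its singletons never receive less than their *w*-values when others cooperate. Under Assumptions 1 and 2, these facts give market implementation and γ-core stability whenever the *w*-value is defined.

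## Appendix A. Proof of Lemma 1

If $\tilde s$ exists, then $\lim u_i'<u_i'(\tilde s_i)=d_i'(\tilde S)<\lim d_i'$, which is (3).

For the converse, the system is reduced to one equation in the aggregate, a standard device (see Szidarovszky and Yakowitz, 1977). By (3), choose $M>0$ with $u_i'(M)<d_i'(S_0+M)$ for all $i$. For $z>S_0$, define $b_i(z)\in(0,M]$ by

$$u_i'(b_i(z))=\max\{m_i(z),\,u_i'(M)\}.$$

By Assumption 2, $b_i$ is well defined, continuous and nonincreasing. The function $z-S_0-\sum_ib_i(z)$ is therefore negative near $S_0$ and nonnegative at $S_0+IM$, so it has a zero $z$.

If $b_i(z)=M$ for some $i$, then $z\ge S_0+M$ and $u_i'(M)\ge m_i(z)\ge d_i'(S_0+M)$, contrary to the choice of $M$. Hence $u_i'(b_i(z))=m_i(z)$ for all $i$, and $s_i=b_i(z)$ is a solution.

For uniqueness, let $s$ and $\hat s$ be solutions with stocks $S\ge\hat S$. Then $u_i'(s_i)\ge u_i'(\hat s_i)$, so $s_i\le\hat s_i$ for every $i$. Together with $S\ge\hat S$, this forces $s=\hat s$. □

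## Appendix B. Proof of Lemma 2

By concavity, $s^*$ is a market equilibrium if and only if $u_i'(s_i^*)-d_i'(S^*)=t-T_i$ for all $i$. The left side equals $t^*-T_i^*$, which proves the first claim.

Thus $t=t^*+c$ and $T_i=T_i^*+c$ for a common constant $c$. With permits $\tilde s$ and no lump sums, fiscal balance at $s^*$ reads

$$0=\Big(\sum_iT_i-t\Big)(S^*-\tilde S)=(I-1)\,c\,(S^*-\tilde S).$$

If $S^*=\tilde S$, then $u_i'(s_i^*)=t^*>d_i'(\tilde S)=u_i'(\tilde s_i)$ for every $i$. This gives $s_i^*<\tilde s_i$ for every $i$, contradicting $S^*=\tilde S$. Hence $c=0$. □
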